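\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\Pr{\mathbf{Pr}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Reach}{\texttt{Reach}}
\newcommand{\fail}{\textsf{fail}}
\newcommand{\xinit}{x_{\mathrm{INIT}}}
\newcommand{\Xgoal}{X_{\mathrm{GOAL}}}

\title{\LARGE\bf Monte-Carlo Path Planning That Competes with the\\ Bayes-Optimal Robot on Every Roadmap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot with an uncertain map learns about obstacles only when it comes close to them. On general roadmaps, existing guarantees for this problem require either exhaustive exploration or computation that is exponential in the horizon. This paper gives a Monte-Carlo planner that needs neither. Take any roadmap with $n$ vertices whose edges are blocked independently with known probabilities, and fix $\varepsilon>0$. For every horizon $H$, the planner's failure probability is at most $1+\varepsilon$ times that of the best $H$-move policy. It computes for time $n^{O(\log H)}$ and makes $H^{O(\log H)}$ moves in expectation, whatever the size, degree or dimension of the roadmap. The number of moves has an exponential tail. The same recursion gives polynomially many moves with computation subexponential in $H$, or subexponentially many moves with polynomial computation. It covers contact-only sensing and occupancy grids. As a consequence, we improve on the linear approximation ratio for the stochastic Canadian traveller problem on general graphs with unit lengths.
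\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ath} planning under partial observability asks a robot to reach a goal while it is still finding out where the obstacles are. An arm that works inside a closed box may sense them only by contact \cite{pajarinen}. A vehicle may discover that a road is closed only at the junction \cite{py}. Given a probabilistic map, the best behavior is the optimal policy of a partially observable Markov decision process (POMDP), with one hidden state for each possible map.

Dam et al.\ \cite{dam} proposed Monte-Carlo Path Planning (MCPP) for such tasks. They sketch a proof that a robot with limited sensing range eventually reaches the goal, and report that simulation helps it in practice. Their POMDP analysis does not bound the number of moves. Eventual success is also achieved by depth-first search, which ignores the map's probabilities and may visit exponentially many configurations in the dimension. The question behind their work is therefore quantitative:

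\emph{If some policy reliably reaches the goal in $H$ moves, can a tractable planner be as reliable, with a number of moves that depends only on $H$?}

Two answers are known for general roadmaps with $n$ vertices. Exhaustive exploration is easy to compute but may take order $n$ moves. Search in the belief tree \cite{kmn} keeps the $H$ moves but takes time exponential in $H$. We show that both costs can be quasi-polynomial. To our knowledge, this is the first guarantee on general roadmaps that avoids both extremes. The paper makes three \textit{contributions}:
\begin{itemize}
\item We introduce Recursive MCPP (R-MCPP). For any $a,k\ge1$ with $\binom{a+k}{a}\approx H$, it matches the optimal $H$-move failure probability up to a factor $1+\varepsilon$, using $H^{O(a)}$ moves and time $n^{O(k)}$ (Theorem~\ref{thm:main}).
\item We prove a splitting lemma that reduces a long planning problem to two shorter ones without loss, even though the optimal policy may interleave the two and carry information between them (Lemma~\ref{lem:split}).
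\item We derive approximation guarantees for the stochastic Canadian traveller problem on general graphs: sublinear ratios for unit lengths, and a ratio depending only on the horizon for arbitrary lengths (Corollary~\ref{cor:ctp}).
\end{itemize}
We do not obtain polynomially many moves and polynomial time simultaneously. That question remains open.

\section{Related work}
The Canadian traveller problem (CTP) is due to Papadimitriou and Yannakakis \cite{py}. Fried et al.\ \cite{fried} prove that minimizing expected travel is PSPACE-complete with independent edges. They record an approximation ratio of $2n+1$, point out that it makes no use of the probabilities, and leave its improvement open. Exact or approximate algorithms are known for special graphs and related search problems \cite{nikolova,vanee}, and for priors given as an explicit list of maps \cite{lim}. An independent prior would need an exponentially long list. Angel et al.\ \cite{angel} bound the number of local probes needed for routing in particular percolated networks.

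Monte-Carlo planners perform well on the CTP \cite{eyerich} and on large POMDPs \cite{silver,despot}. Their general guarantees are asymptotic, or involve searching a tree of size exponential in the horizon. Quasi-polynomial planning is possible in observable \cite{golowich} and decodable \cite{dobson} POMDPs. Those bounds depend on the size of the hidden state space, which is exponential here.

Several of our tools have clear precedents. Recursion through a midpoint goes back to Savitch \cite{savitch} and underlies recursive greedy algorithms for deterministic graphs \cite{charikar,chekuri}. The binomial schedule is the one used in checkpointing \cite{griewank}. Measuring success per expected probe follows the Gittins index \cite{gittins}. Fixed scenarios are used in \cite{pegasus,despot}, and nested simulations in \cite{cazenave}. The resampling in Lemma~\ref{lem:split} is in the spirit of the van den Berg--Kesten inequality \cite{bk}. The new ingredient is a choice of midpoint set that makes the two halves independent and still accounts for every adaptive policy.

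\section{Background}
\noindent\textbf{Worlds and beliefs.}
A \emph{world} assigns to each edge the status free or blocked. A \emph{belief} $\beta$ is a partial assignment. We write $\Pr_\beta$ and $\Ex_\beta$ for the law in which the edges assigned by $\beta$ are fixed and each other edge $e$ is free independently with probability $p_e$.

\noindent\textbf{Deferred decisions.}
Suppose that a procedure reads independent variables one at a time, choosing each from the values read so far. Given its transcript, the unread variables keep their original joint law. In particular, if a deterministic procedure starts at $\beta$, records all that it reads, and ends at $\beta'$, then the conditional law of the world is $\Pr_{\beta'}$.

\noindent\textbf{Scenarios.}
A \emph{scenario} is a simulated world drawn from the prior. Overwriting it with $\beta$ gives a sample from $\Pr_\beta$. By Hoeffding's inequality \cite{hoeffding}, the frequency of an event in $N$ independent samples differs from its probability by more than $\eta$ with probability at most $2e^{-2N\eta^2}$.

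\section{Problem formulation}
A roadmap is a graph $G=(V,E)$ with $n$ vertices, $m$ edges and no parallel edges. Edges may be one-way or two-way, and a two-way edge leaves both of its ends. We are given the probabilities $p_e\in[0,1]$, a goal set $\Xgoal\subset V$ and a start $\xinit\notin\Xgoal$. The edges leaving each vertex are partitioned into \emph{probes}. Making a probe at a vertex reveals the status of its edges.

We compare against policies that pay only for probes. For $W\subseteq V$ and $u\in W$, a \emph{search from $u$ in $W$} grows a tree with root $u$, using only edges with both ends in $W$. At each step it stops, or makes a new probe at a tree vertex $y$. It may then attach, as children of $y$, any non-tree vertices to which that probe shows a free edge. Searches may be randomized and may use unlimited computation. A search \emph{reaches} a set $B$ if its tree meets $B$. An \emph{$\ell$-search} probes only at depths less than $\ell$.

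Let $f^*(H)$ be the least probability of not reaching $\Xgoal$, over all searches from $\xinit$ in $V$ that make at most $H$ probes. Every such search is an $H$-search.

\noindent\textit{\underline{Canadian sensing.}} Each vertex has one probe, containing all of its edges.

\noindent\textit{\underline{Contact sensing.}} Each probe is one edge. The robot tries it and backs off if it collides.

In both cases a policy with $H$ moves makes at most $H$ probes, so its failure probability is at least $f^*(H)$.

\noindent\textit{\underline{Occupancy grids.}} Represent a cell $c$ by a one-way edge $c^-\to c^+$ that is free when the cell is. Add surely free one-way edges $c^+\to z^-$ for the neighbors $z$ of $c$. Testing a cell next to a known free cell then takes at most two probes. This also covers a limited-range sensor whose reading can be produced by at most $b$ such tests, as in ray casting. With that sensor, every $H$-move policy fails with probability at least $f^*(2bH)$.

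\section{Recursive Monte-Carlo path planning}
\subsection{The planner}
A natural recursion would use simulation to find the vertices from which the goal is easy, travel to one of them, and continue from there. It has two defects. First, a success probability $\eta$ for each half gives only $\eta^2$ for the whole, and this loss squares at every level. Second, the halves are dependent. The first half may arrive at a vertex precisely because it found blocked the edges on which that vertex relies.

R-MCPP removes the first defect by repeating the attempt in the updated belief until nothing promising is left. It removes the second by \emph{peeling}. It deletes vertices until every remaining vertex has a fair chance of reaching the goal without leaving the remaining set $Z$. The first half stops on entering $Z$ and the second stays inside $Z$, so they read disjoint sets of edges.

Algorithm~\ref{alg} defines $\Reach_{i,j}(u,B,W)$, which looks for a path from $u\in W$ to $B\subseteq W$ inside $W$. The belief $\beta$ is shared by all calls and changes only in line~\ref{line:probe}. Ties are broken in a fixed order. One pass through the repeat loop is a \emph{round}. Every round of a call except the last enlarges $\beta$, so all calls terminate.

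\begin{algorithm}[t]
\caption{$\Reach_{i,j}(u,B,W)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{if} $u\in B$ \textbf{then return} $u$
\IF{$i=0$ or $j=0$}
\WHILE{some probe at $u$ has $\Pr_\beta$-probability at least $\eta$ of containing a free edge into $B$}
\STATE make it, and record in $\beta$ its edges into $B$\label{line:probe}
\STATE \textbf{if} one is free \textbf{then return} its end in $B$
\ENDWHILE
\STATE \textbf{return} $\fail$
\ENDIF
\REPEAT
\STATE $Z\gets W$
\WHILE{some $v\in Z\setminus B$ has $\hat g_{i,j-1}(v,B,Z;\beta)<2\eta$}
\STATE $Z\gets Z\setminus\{v\}$
\ENDWHILE
\STATE $x\gets\Reach_{i-1,j}(u,Z,W)$ \hfill (first half)
\IF{$x\ne\fail$}
\STATE $y\gets\Reach_{i,j-1}(x,B,Z)$ \hfill (second half)
\STATE \textbf{if} $y\ne\fail$ \textbf{then return} $y$
\ENDIF
\UNTIL{$\beta$ did not change in this round}
\STATE \textbf{return} $\fail$
\end{algorithmic}
\end{algorithm}

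Given integers $a,k\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, set
\begin{gather*}
T=\binom{a+k}{a},\qquad \eta=\frac{\varepsilon}{6(a+k)T},\\
N=\big\lceil\eta^{-2}\ln\big(2k(a+1)n\,3^{n+m}/\delta\big)\big\rceil .
\end{gather*}
R-MCPP first draws independent pools $0,\dots,k-1$ of $N$ scenarios each. Let $g_{i,j}(v,B,Z;\beta)$ be the $\Pr_\beta$-probability that $\Reach_{i,j}(v,B,Z)$ succeeds when started at $\beta$. The estimate $\hat g_{i,j}(v,B,Z;\beta)$ is its success frequency on pool $j$. Each simulation uses a private copy of $\beta$ and reads unknown edges from its scenario. Once the pools are drawn, all procedures are deterministic.

The robot executes $\Reach_{a,k}(\xinit,\Xgoal,V)$ from the empty belief. It \emph{gives up} if this call fails.

\subsection{Theoretical analysis}
We use two assumptions, both of which hold in the undirected CTP.
\begin{assumption}\label{as:ind}
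The edge statuses are independent, have the given probabilities, and do not change over time.
\end{assumption}
\begin{assumption}\label{as:back}
The robot can retrace a move that it has made.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $M=(6T^2/\varepsilon)^{a+3}$. R-MCPP performs $(nT\varepsilon^{-1}\log(2/\delta))^{O(k)}$ arithmetic operations in total. With probability at least $1-\delta$ over the pools, the resulting policy has the following properties.
\begin{enumerate}
\item It gives up with probability at most $(1+\varepsilon)f^*(T)$.
\item Its expected number of moves is at most $M$.
\item For every $s\ge0$, the probability that it has not reached the goal within $s$ moves is at most
\[
(1+\varepsilon)f^*(T)+2^{-\lfloor s/M\rfloor}.
\]
\end{enumerate}
\end{theorem}

The proof shows that a call fails only when no search has a good rate of success per probe. For $B\subseteq W$ and $u\in W\setminus B$, call $(u,B,W)$ \emph{$(\ell,\lambda)$-exhausted at $\beta$} if every $\ell$-search $\pi$ from $u$ in $W$ satisfies
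\[
\Pr_\beta(\pi\text{ reaches }B)\le\lambda\,\Ex_\beta[Q_\pi],
\]
where $Q_\pi$ is its number of probes. Here $\pi$ starts from the one-vertex tree, and it pays for its probes even if $\beta$ determines their outcomes.

\subsubsection{Exhaustion}
\begin{lemma}\label{lem:compare}
Let a deterministic procedure start at $\beta$ and record all that it reads. Suppose that it fails only at beliefs where $(u,B,W)$ is $(\ell,\lambda)$-exhausted, and let $F$ be the event that it fails. Then every $\ell$-search $\pi$ from $u$ in $W$, run in the same world, satisfies
\begin{equation}\label{eq:compare}
\Pr_\beta(\pi\text{ reaches }B,\ F)\le\lambda\,\Ex_\beta[Q_\pi\mathbf 1_F].
\end{equation}
Moreover, if $\Pr_\beta(F^c)\le\theta$, then $(u,B,W)$ is $(\ell,\lambda+\theta)$-exhausted at $\beta$.
\end{lemma}
\begin{proof}
Given a failing transcript with final belief $\beta'$, the world has law $\Pr_{\beta'}$. Apply exhaustion at $\beta'$ and average over these transcripts to get \eqref{eq:compare}.

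For the second claim it suffices to treat deterministic $\pi$, since other searches are mixtures of these. If $\pi$ stops at once, it does not reach $B$. Otherwise $Q_\pi\ge1$ always, and \eqref{eq:compare} bounds its success probability by $\theta+\lambda\Ex_\beta[Q_\pi]\le(\theta+\lambda)\Ex_\beta[Q_\pi]$.
\end{proof}

The next lemma is the central step. The depths add, while the rate $\lambda$ stays the same however many vertices are peeled.

\begin{lemma}[Splitting]\label{lem:split}
Let $W_1=W$ and $W_{t+1}=W_t\setminus\{v_t\}$ with $v_t\in W_t$ for $1\le t\le r$. Let $Z=W_{r+1}\supseteq B$ and $u\in W\setminus Z$. Suppose that, at a belief $\beta$,
\begin{itemize}
\item $(u,Z,W)$ is $(\ell_1,\lambda)$-exhausted, and
\item $(v_t,B,W_t)$ is $(\ell_2,\lambda)$-exhausted for $1\le t\le r$.
\end{itemize}
Then $(u,B,W)$ is $(\ell_1+\ell_2,\lambda)$-exhausted at $\beta$.
\end{lemma}
\begin{proof}
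Let $\pi$ be an $(\ell_1+\ell_2)$-search from $u$ in $W$. We cut its tree into pieces and turn each piece into a search of its own.

\emph{Pieces.} Give $v_t$ rank $t$, and give the vertices of $Z$ rank $\infty$. A tree vertex of depth less than $\ell_1$ gets label $0$. Any other tree vertex gets the least rank among its ancestors of depth at least $\ell_1$, itself included. A label is known as soon as its vertex is attached. Let $Q_t$ count the probes made at vertices of label $t$, so that $\sum_{t=0}^rQ_t\le Q_\pi$.

For $1\le t\le r$, the vertices of label $t$, if there are any, form a subtree $\mathcal T_t$ with root $v_t$. All of them have rank at least $t$, so they lie in $W_t$. The root has depth at least $\ell_1$, so probes in $\mathcal T_t$ are made at depths less than $\ell_2$ below it. Let $S_t$ be the event that $\mathcal T_t$ meets $B$. Let $\mathcal T_0$ be the tree truncated at depth $\ell_1$, and let $S_0$ be the event that $\mathcal T_0$ meets $Z$.

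Suppose that the tree contains some $b\in B$ and that $S_0$ does not occur. Then $b$ has depth greater than $\ell_1$, and its ancestor at depth $\ell_1$ has finite rank. So the label of $b$ lies in $\{1,\dots,r\}$. Hence
\begin{equation}\label{eq:cover}
\{\pi\text{ reaches }B\}\subseteq S_0\cup S_1\cup\dots\cup S_r .
\end{equation}

\emph{Simulation.} Fix $0\le t\le r$, and put $v_0=u$ and $W_0=W$. We define a search $\pi_t$ from $v_t$ in $W_t$, acting in a world $\omega\sim\Pr_\beta$. It draws a private independent world $\omega'\sim\Pr_\beta$ and simulates $\pi$. When $\pi$ first asks about an edge $e$, the answer is $\omega(e)$ if the probe is at a vertex of label $t$ and $e$ has both ends in $W_t$. Otherwise the answer is $\omega'(e)$. Repeated questions get the same answer. Each first answer reads a fresh independent variable with the correct law, chosen from the simulated transcript so far. The simulated run therefore has the law of $\pi$ under $\Pr_\beta$.

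The search $\pi_t$ actually makes the probes at vertices of label $t$, and attaches exactly the vertices of $\mathcal T_t$. To see that this is allowed, take an edge of $\mathcal T_t$ from $y$ to its child $z$. It belongs to only one probe at $y$. No probe at $z$ came earlier, because $z$ was not yet in the tree. So the probe that attached $z$ was the first to ask about this edge. Since $y$ has label $t$ and both ends lie in $W_t$, the answer came from $\omega$, and the edge is really free. By induction, $\pi_t$ has attached each vertex before it probes there.

Thus $\pi_0$ is an $\ell_1$-search and each other $\pi_t$ is an $\ell_2$-search. The search $\pi_t$ makes $Q_t$ probes and reaches its target on $S_t$. The hypotheses give $\Pr_\beta(S_t)\le\lambda\Ex_\beta[Q_t]$. Sum over $t$ and use \eqref{eq:cover}.
\end{proof}

\subsubsection{The recursion}
Call the pools \emph{good} if $|\hat g_{i,j}-g_{i,j}|\le\eta$ for all $i\le a$, all $j<k$, and all arguments $(v,B,Z;\beta)$.

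\begin{lemma}\label{lem:pools}
The pools are good with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The procedure $\Reach_{i,j}$ uses only pools with index less than $j$. Given those pools, it is deterministic and pool $j$ is an independent sample. There are at most $n$ choices of $v$, $3^n$ pairs $B\subseteq Z$, and $3^m$ beliefs. Hoeffding's inequality and a union bound over these choices and over $i,j$ give the claim.
\end{proof}

\begin{lemma}\label{lem:rec}
Let the pools be good. For $0\le i\le a$ and $0\le j\le k$ with $i+j\ge1$, put
\[
\ell_{i,j}=\binom{i+j}{i},\quad \lambda_{i,j}=3\eta(i+j),\quad C_{i,j}=\frac{\ell_{i,j}}{\eta^{\,i+1}} .
\]
From any belief, $\Reach_{i,j}(u,B,W)$ behaves as follows.
\begin{enumerate}
\item[(a)] It probes only at vertices of $W\setminus B$. It records, and depends on, only edges with both ends in $W$.
\item[(b)] Recorded free walks lead from $u$ to each probed vertex in fewer than $\ell_{i,j}$ edges, and to the returned vertex in at most $\ell_{i,j}$ edges.
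\item[(c)] Its expected number of probes is at most $C_{i,j}$ times its success probability.
\item[(d)] If it fails, then $(u,B,W)$ is $(\ell_{i,j},\lambda_{i,j})$-exhausted at the final belief.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $u\notin B$, and we use induction on $i+j$.

Let $i=0$ or $j=0$, so that $\ell_{i,j}=1$. Parts (a) and (b) are immediate. Each probe that is made ends the call in success with conditional probability at least $\eta$, which gives (c). After a failure, every probe at $u$ has success probability less than $\eta$. A $1$-search makes only such probes. Their edge sets are disjoint, so the decision to make one is independent of its outcome. A union bound gives (d).

Now let $i,j\ge1$. Part (a) follows from $B\subseteq Z\subseteq W$. Part (b) follows from $\ell_{i,j}=\ell_{i-1,j}+\ell_{i,j-1}$.

Consider a round that starts at belief $\beta$. When peeling ends, goodness of the pools gives $g_{i,j-1}(v,B,Z;\beta)\ge\eta$ for every $v\in Z$. By (a), the first half probes only outside $Z$, so it records no edge with both ends in $Z$. The second half depends only on edges with both ends in $Z$. Hence, whichever vertex $x$ the first half returns and whichever belief $\beta'$ it leaves,
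\begin{equation}\label{eq:fresh}
g_{i,j-1}(x,B,Z;\beta')=g_{i,j-1}(x,B,Z;\beta)\ge\eta .
\end{equation}

For (c), condition on the history before the round. Let $q_1$ be the probability that the first half succeeds, and $q$ the probability that both do. By \eqref{eq:fresh}, $q\ge\eta q_1$. The expected number of probes in the round is therefore at most
\[
C_{i-1,j}\,q_1+C_{i,j-1}\,q\le\Big(\frac{C_{i-1,j}}{\eta}+C_{i,j-1}\Big)q=C_{i,j}\,q .
\]
At most one round succeeds, so summing over rounds gives (c).

For (d), consider the last round of a failing call. The belief $\beta$ is constant throughout it. A second half that fails without reading an unknown edge would fail in every world consistent with $\beta$, contrary to \eqref{eq:fresh}. So it was the first half that failed. Then $u\notin Z$, and $(u,Z,W)$ is $(\ell_{i-1,j},\lambda_{i-1,j})$-exhausted at $\beta$.

Let $v_t$ be the $t$-th vertex peeled in this round, and let $W_t$ be the set from which it was removed. Goodness gives $g_{i,j-1}(v_t,B,W_t;\beta)<3\eta$. Apply Lemma~\ref{lem:compare} to $\Reach_{i,j-1}(v_t,B,W_t)$, which satisfies (d) by induction. Since $\lambda_{i,j-1}+3\eta=\lambda_{i,j}$, the triple $(v_t,B,W_t)$ is $(\ell_{i,j-1},\lambda_{i,j})$-exhausted at $\beta$. Lemma~\ref{lem:split} with $\lambda=\lambda_{i,j}$ now gives (d).
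\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Time.} Let $\tau_j$ be the largest running time of a call with second index $j$ and first index at most $a$. Then $\tau_0$ is polynomial in $n$. For $j\ge1$, consider one such call together with its first halves, their first halves, and so on. All of these have second index $j$ and share one belief. Let $R_i$ count their rounds with first index $i$. These rounds are disjoint in time, so at most $m$ of them enlarge the belief. Each of the others is the last round of its call. Thus $R_i\le m+1$ at the top index, and $R_i\le m+R_{i+1}$ below it.

There are consequently at most $a(am+1)$ rounds and $am+1$ base calls. Counting simulations, each round makes at most $n^2N+1$ calls with second index $j-1$. So $\tau_j\le(anN)^{O(1)}\tau_{j-1}$. The time bound follows because $a+k\le T$.

For the rest of the proof assume that the pools are good, as Lemma~\ref{lem:pools} allows.

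\emph{Giving up.} Let $F$ be the event that the robot gives up, and let $\pi^*$ attain $f^*(T)$. It is a $T$-search with $Q_{\pi^*}\le T$, and $\lambda_{a,k}T=\varepsilon/2$. By Lemma~\ref{lem:rec}(d) and \eqref{eq:compare},
\begin{equation}\label{eq:giveup}
\Pr(F)\le f^*(T)+\tfrac{\varepsilon}{2}\Pr(F).
\end{equation}
Part 1 follows from $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

\emph{Moves.} For each probe, the robot walks out from $\xinit$ along the walk in Lemma~\ref{lem:rec}(b), senses, and retraces its steps. After a probe that completes the task, it steps into the goal instead. This takes at most $2T$ moves per probe, including two for a contact test. Put $C=C_{a,k}$, so that $C\le T(6T^2/\varepsilon)^{a+1}$. By Lemma~\ref{lem:rec}(c), the expected number of moves is at most $2TC\le M$. This is part 2.

\emph{Tail.} Stop the run after any probe. At most $a+k$ calls are active. What remains of the innermost one is at most a fresh call with the same arguments. Once the current half of any other active call returns, what remains of that call is at most one second half and one fresh call with the same arguments. Lemma~\ref{lem:rec}(c) holds from every belief. So the conditional expected number of further probes is at most $2(a+k)C$.

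Let $M_0=\lceil4(a+k)C\rceil$. Repeated use of Markov's inequality shows that, for each integer $t$, more than $tM_0$ probes are made with probability at most $2^{-t}$. Since $2TM_0\le10T^3(6T^2/\varepsilon)^{a+1}\le M$, part 3 follows.
\end{proof}

\subsubsection{Consequences}
\begin{corollary}\label{cor:regimes}
Fix $\varepsilon$ and $\delta$, and let $2\le H\le n^2$. The conclusions of Theorem~\ref{thm:main} hold with $f^*(H)$ in place of $f^*(T)$, and with the bounds in any row of Table~\ref{tab}.
\end{corollary}
\begin{proof}
Since $f^*$ is nonincreasing, it suffices to have $T\ge H$. For fixed $k$, take the least such $a\ge1$. Then $a\le\lceil kH^{1/k}\rceil$, because $\binom{a+k}{k}\ge(a/k)^k$, and $T\le(k+1)H$. The case of fixed $a$ is symmetric. For $a=k=\lceil\log_2H\rceil$ we have $H\le2^a\le T\le4^a\le4H^2$.
\end{proof}

\begin{table}[t]
\caption{Matching the optimal $H$-move failure probability. Constants may depend on the fixed parameter.}\label{tab}
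\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
\textbf{Parameters} & \textbf{Moves $M$} & \textbf{Time}\\
\midrule
$k$ fixed & $\exp(O(H^{1/k}\log H))$ & $n^{O(k)}$\\
$a=k=\lceil\log_2H\rceil$ & $H^{O(\log H)}$ & $n^{O(\log H)}$\\
$a$ fixed & $H^{O(a)}$ & $n^{O(H^{1/a})}$\\
\bottomrule
\end{tabular}
\end{table}

There are at most $n^2$ probes, so the upper limit on $H$ loses nothing. As an example, take a $d$-dimensional occupancy grid of fixed side length and a horizon polynomial in $d$. Exhaustive exploration may take $2^{\Theta(d)}$ moves. R-MCPP takes $d^{O(\log d)}$ moves and time $2^{O(d\log d)}$.

We next turn to expected travel. As is usual for the CTP, we assume that the goal is reachable in every possible world.

\begin{corollary}\label{cor:ctp}
For the undirected CTP with independent edges, the following are achieved with probability at least $1-\delta$ over the pools, for any fixed $\delta>0$.
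\begin{enumerate}
\item With unit lengths: approximation ratio $O(n/\log^K n)$ in polynomial time for every fixed $K$, and ratio $n/2^{\Omega(\sqrt{\log n})}$ in time $n^{O(\sqrt{\log n})}$.
\item With arbitrary positive lengths and $2\le H\le n$: expected travel at most $H^{O(\log H)}$ times that of any policy that always arrives within $H$ moves. The time is $n^{O(\log H)}$ times $(\text{input length})^{O(\log H)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\varepsilon=1$.

For part 1, let $\mathrm{OPT}\ge1$ be the least expected travel. Markov's inequality gives $f^*(T)\le\mathrm{OPT}/T$. Run R-MCPP, and if it gives up, use depth-first search, which takes at most $2n$ moves. The expected travel is at most $M+4n\,\mathrm{OPT}/T$, so the ratio is at most $M+4n/T$. With $k=\lceil2K\rceil$ and $a=\lfloor\sqrt{\log n}\rfloor$, we have $T=\Omega(\log^Kn)$ and $M=n^{o(1)}$. With $a=k=\lfloor c\sqrt{\log n}\rfloor$ for a small constant $c$, we have $T\ge2^a$ and $M=2^{O(a^2)}\le\sqrt n$ for large $n$.

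For part 2, take $a=k=\lceil\log_2H\rceil$. Let $L_0$ be the least edge length, and let $G_t$ consist of the edges of length at most $L_t=2^tL_0$. Stage $t$ runs R-MCPP on $G_t$ from the belief left by the earlier stages. We stop on success, or after the first stage with $G_t=G$, and we divide $\delta$ evenly among the stages.

Let $D\ge L_0$ be the random travel of a policy that always arrives within $H$ moves. Follow this policy in $G_t$, drawing the statuses of longer edges privately and stopping if it would traverse one. This is a search with at most $H$ probes that succeeds whenever $D\le L_t$. Stages $0,\dots,t$ together form a procedure on $G_t$ to which Lemma~\ref{lem:compare} applies. As in \eqref{eq:giveup}, they all fail with probability at most $2\Pr(D>L_t)$. In $G$ itself $f^*(T)=0$, so the robot arrives with probability one.

Given that stage $t$ starts, its expected travel is at most $2TCL_t\le ML_t$. Since $\sum_{t:L_t<D}L_{t+1}\le4D$, the total expected travel is at most
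\[
M\Big(L_0+2\sum_{t\ge0}L_{t+1}\Pr(D>L_t)\Big)\le9M\,\Ex[D].\qedhere
\]
\end{proof}

\section{Comparison with replanning}
We report no experiments. Instead we show that three common rules have no guarantee like Theorem~\ref{thm:main}. Each rule chooses a route, follows it until a collision, and chooses again. The first takes a shortest route not known to be blocked. The second takes the route most likely to be free, as in \cite{pajarinen}. The third takes a shortest route in a world drawn from the current belief, as in posterior sampling \cite{hou}.

\begin{proposition}
For each positive multiple $h$ of $4$, there is a roadmap with contact sensing and $n=\Theta(2^h)$ such that $f^*(H)\le2/h$ for some $H=O(h\log h)$. On it, each of the three rules has at least $2^{h/4}$ collisions with probability $1-o(1)$ as $h\to\infty$.
\end{proposition}
\begin{proof}
Attach two structures to the start. The first is a complete binary tree of depth $h$ with surely free edges. Each leaf has an edge to its own goal vertex, free with probability $2^{-h/2}$. The second is a chain of $2h$ links that ends in a goal vertex. Each link consists of $w=\lceil2\log_2h\rceil$ parallel paths of two edges. The first edge of each path is free with probability $1/2$, and the second surely. Trying the paths in order takes at most $2h(w+1)$ probes and fails with probability at most $2h\,2^{-w}\le2/h$.

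From any tree vertex, the route through an untested leaf edge has length at most $2h+1$ and probability $2^{-h/2}$. A route through the chain has length at least $4h$ and probability at most $2^{-2h}$. So the first two rules keep testing leaf edges. During the first $2^{h/4}$ tests the third rule does too, unless one of its samples has no free leaf edge. Each sample has none with probability at most $\exp(-2^{h/2-1})$. Finally, the first $2^{h/4}$ tested leaf edges are all blocked with probability at least $1-2^{-h/4}$.
\end{proof}

On the same roadmap, Corollary~\ref{cor:regimes} shows that R-MCPP arrives within $h^{O(\log h)}$ moves with probability $1-O(1/h)$.

\section{Conclusions}
On every roadmap with independent blockages, simulation lets a robot match the reliability of the Bayes-optimal $H$-move policy, with a number of moves that depends only on $H$ and with quasi-polynomial computation. The proof rests on peeling, which separates the edges used by the two halves of a journey, and on a matching decomposition of the optimal policy.

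The bounds are asymptotic, and on grids of small fixed dimension exhaustive local search has the better guarantee. The proof uses independence, so it does not cover correlated maps or sensors that see through obstacles. The main open question is whether $H^{O(1)}$ moves can be achieved in polynomial, or even quasi-polynomial, time. A second is whether the sublinear ratios of Corollary~\ref{cor:ctp} extend to arbitrary edge lengths.

\begin{thebibliography}{99}
\bibitem{pajarinen} J. Pajarinen, O. Arenz, J. Peters, and G. Neumann, ``Probabilistic approach to physical object disentangling,'' \emph{IEEE Robot. Autom. Lett.}, vol. 5, 2020.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis, ``Shortest paths without a map,'' \emph{Theor. Comput. Sci.}, vol. 84, pp. 127--150, 1991.
\bibitem{dam} T. Dam, G. Chalvatzaki, J. Peters, and J. Pajarinen, ``Monte-Carlo robot path planning,'' \emph{IEEE Robot. Autom. Lett.}, vol. 7, 2022.
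\bibitem{kmn} M. Kearns, Y. Mansour, and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Mach. Learn.}, vol. 49, pp. 193--208, 2002.
\bibitem{fried} D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner, ``Complexity of Canadian traveler problem variants,'' \emph{Theor. Comput. Sci.}, vol. 487, 2013.
\bibitem{nikolova} E. Nikolova and D. R. Karger, ``Route planning under uncertainty: The Canadian traveller problem,'' in \emph{AAAI}, 2008.
\bibitem{vanee} M. van Ee and R. Sitters, ``Approximation and complexity of multi-target graph search and the Canadian traveler problem,'' \emph{Theor. Comput. Sci.}, vol. 732, 2018.
\bibitem{lim} Z. W. Lim, D. Hsu, and W. S. Lee, ``Shortest path under uncertainty: Exploration versus exploitation,'' in \emph{UAI}, 2017.
\bibitem{angel} O. Angel, I. Benjamini, E. Ofek, and U. Wieder, ``Routing complexity of faulty networks,'' \emph{Random Struct. Algorithms}, vol. 32, 2008.
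\bibitem{eyerich} P. Eyerich, T. Keller, and M. Helmert, ``High-quality policies for the Canadian traveler's problem,'' in \emph{AAAI}, 2010.
\bibitem{silver} D. Silver and J. Veness, ``Monte-Carlo planning in large POMDPs,'' in \emph{NeurIPS}, 2010.
\bibitem{despot} A. Somani, N. Ye, D. Hsu, and W. S. Lee, ``DESPOT: Online POMDP planning with regularization,'' in \emph{NeurIPS}, 2013.
\bibitem{golowich} N. Golowich, A. Moitra, and D. Rohatgi, ``Planning and learning in partially observable systems via filter stability,'' in \emph{STOC}, 2023.
\bibitem{dobson} O. Dobson, V. Jog, and C. H. M. Shiu, ``Quasipolynomial-time planning for decodable POMDPs,'' arXiv:2611.09778, 2026.
\bibitem{savitch} W. J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Comput. Syst. Sci.}, vol. 4, 1970.
\bibitem{charikar} M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li, ``Approximation algorithms for directed Steiner problems,'' \emph{J. Algorithms}, vol. 33, 1999.
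\bibitem{chekuri} C. Chekuri and M. P\'al, ``A recursive greedy algorithm for walks in directed graphs,'' in \emph{FOCS}, 2005.
\bibitem{griewank} A. Griewank, ``Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation,'' \emph{Optim. Methods Softw.}, vol. 1, 1992.
\bibitem{gittins} J. C. Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{J. R. Stat. Soc. B}, vol. 41, 1979.
\bibitem{pegasus} A. Y. Ng and M. Jordan, ``PEGASUS: A policy search method for large MDPs and POMDPs,'' in \emph{UAI}, 2000.
\bibitem{cazenave} T. Cazenave, ``Nested Monte-Carlo search,'' in \emph{IJCAI}, 2009.
\bibitem{bk} J. van den Berg and H. Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol. 22, 1985.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Stat. Assoc.}, vol. 58, 1963.
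\bibitem{hou} B. Hou, S. Choudhury, G. Lee, A. Mandalika, and S. S. Srinivasa, ``Posterior sampling for anytime motion planning on graphs with expensive-to-evaluate edges,'' in \emph{ICRA}, 2020.
\end{thebibliography}
\end{document}
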